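\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\bM}{\tilde\beta_{\rm MCox}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tSig}{\widetilde\Sigma}
\newcommand{\tOm}{\widetilde\Omega}

\title{\bf\large A simple proof of asymptotic normality for moment-assisted subsampling under the Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting the Cox model to a subsample saves time but loses precision. Su and Wang recover precision from sample moments of the whole data. Their main theorem states that the resulting estimator is asymptotically normal, even when its rate of convergence depends on the direction. This paper gives a simpler, self-contained proof. The correction is written as a reweighting of score residuals, and one variance calculation controls both the residuals and the information matrix. The ordinary central limit theorem then gives the result. No uniform law of large numbers or triangular-array limit theorem is used. The proof also removes a Lyapunov condition, which fails for every non-optimal moment function when the sampling fraction tends to zero. We make explicit an integrability requirement on the covariates that is implicit in the original proof, and show that it cannot simply be omitted.
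\end{abstract}

\section{Introduction}

The proportional hazards model of \citet{cox} is the standard regression model for censored failure times. Maximizing its partial likelihood is expensive when the sample size $n$ is large and the covariates change over time. A common remedy is to fit the model to a subsample of expected size $r$. The loss of precision can be reduced by non-uniform sampling \citep{zhang24} or by one update with the efficient score of the whole data \citep{wzl}.

\citet{sw} introduced a third approach, called MCox. It corrects the uniform subsampling estimator by the difference between the subsample mean and the whole data mean of a function $h$. Their Theorem 1 states that the corrected estimator is asymptotically normal. This does not follow from the first-order theory of \citet{ag}. The error may be of order $r^{-1/2}$ in some directions and $n^{-1/2}$ in others, so a remainder of order $o_P(r^{-1/2})$ cannot be discarded.

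The original proof has four ingredients, listed in Table \ref{tab}. Two of them need more work than is shown there. The uniform law of large numbers is stated without a rate but applied with rate $r^{-1/2}$. The same rate is claimed for a product of estimated matrices, although one factor is a sample covariance of $h$, which need not converge so fast without fourth moments.

\begin{table}[htbp]
\caption{\label{tab}Ingredients of the two proofs.}
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{sw} & This paper\\
\midrule
Risk-set averages & Uniform law in $(t,\beta)$, quoted & Variance of an average\\
Score remainder & Four-term expansion & One martingale isometry\\
Correction term & Rate for a product of matrices & Exact identity, Cauchy--Schwarz\\
Normal limit & Lindeberg--Feller, Lyapunov condition & I.i.d.\ central limit theorem\\
\bottomrule
\end{tabular}
\end{table}

This paper gives a proof that needs neither rate. It rests on two observations. First, the estimator uses the risk-set averages only at observed failure times, and it suffices to control them in mean square over those times. After conditioning on one subject, this is the variance of an average of independent terms. The same calculation, with the two subjects exchanged, handles the Breslow estimator. Second, the correction reproduces exactly the part of the score that is linear in $h$. The remaining part enters only on the scale $r^{-1/2}$, where the law of large numbers is enough.

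Several devices used here are classical. The weights are the linear calibration weights of \citet{ds}, and \citet{sww} point out the calibration form of moment-assisted estimators in parametric models. Our last step extends to vectors the limit theorem of \citet[Theorem 3]{zbc} for a scalar mean with positive residual variance. Lemma \ref{lem:row} is the familiar calculation for the components of a $U$-statistic \citep{sen}. The score residuals are those of \citet{lw}, and the use of concavity follows \citet{ag} and \citet{hp}. Related corrections for Cox regression are studied by \citet{breslow}, \citet{saegusa} and \citet{zhuang}. They work with sampling fractions bounded away from zero, where first-order expansions suffice.

Section \ref{sec:method} defines the estimator, states the results and compares their conditions with the original ones. Section \ref{sec:end} concludes. Appendix A contains the entire proof. Appendix B concerns only the meaning of the covariate condition and is not used in Appendix A.

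\section{Methodology}\label{sec:method}

\subsection{Model Setup}

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(Y,\Delta,X)$, with law $P$. Here $Y\le\tau$ is the follow-up time, $\tau<\infty$ is the end of the study, $\Delta$ indicates a failure, and $X$ is a predictable $p$-dimensional covariate process. Time integrals are over $[0,\tau]$ and norms are Euclidean. We write $a^{\otimes0}=1$, $a^{\otimes1}=a$ and $a^{\otimes2}=aa^\T$. Put
\[
N(t)=I(Y\le t,\Delta=1),\qquad W(t,\beta)=I(Y\ge t)e^{\beta^\T X(t)} .
\]
Under the Cox model with independent censoring, coefficient $\beta_0$ and baseline hazard $\lambda_0$, the process $M(t)=N(t)-\int_0^tW(u,\beta_0)\,d\Lambda_0(u)$ is a martingale, where $d\Lambda_0=\lambda_0\,dt$. We use two textbook identities \citep[Chapter 2]{fh}. For processes $f_i$ that are predictable with respect to the history of the sample,
\begin{align}
E\int f_i\,dN_i&=E\int f_i\,W_i(t,\beta_0)\,d\Lambda_0,\label{eq:comp}\\
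E\Big(\sum_i\int f_i\,dM_i\Big)^{\otimes2}&=\sum_iE\int f_i^{\otimes2}\,W_i(t,\beta_0)\,d\Lambda_0,\label{eq:iso}
\end{align}
whenever the right side converges absolutely.

For a triple $S=(S^{(0)},S^{(1)},S^{(2)})$, let $v(S)=S^{(2)}/S^{(0)}-(S^{(1)}/S^{(0)})^{\otimes2}$. Let $s(t)$ be the triple with entries $s^{(l)}(t)=E\{W(t,\beta_0)X(t)^{\otimes l}\}$, and let $\bar X=s^{(1)}/s^{(0)}$. The population score and information are
\[
\psi=\int\{X(t)-\bar X(t)\}\,dM(t),\qquad \Sigma_0=E\{\Delta\,v(s(Y))\}.
\]
For a nonrandom function $g$, identity \eqref{eq:comp} becomes
\begin{equation}\label{eq:dens}
E\{\Delta g(Y)\}=\int g\,s^{(0)}\,d\Lambda_0 .
\end{equation}
By \eqref{eq:comp}--\eqref{eq:dens}, $E\psi=0$ and $\var(\psi)=\int v(s)s^{(0)}\,d\Lambda_0=\Sigma_0$.

\subsection{Moment-assisted Subsampling as Reweighting}

Each subject is selected with probability $r/n<1$, independently of the other selections and of the data. Relabel the subjects so that $Z_1,\dots,Z_m$ are selected. For any $a_1,\dots,a_m$, write
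\[
\Pm a=\frac1m\sum_{i=1}^ma_i,\qquad \|a\|_m=(\Pm\|a\|^2)^{1/2}.
\]
Let $\tilde S(t,\beta)$ be the triple with entries $\tilde S^{(l)}(t,\beta)=\Pm\{W(t,\beta)X(t)^{\otimes l}\}$, and let $\tilde X=\tilde S^{(1)}/\tilde S^{(0)}$. The subsample log-partial likelihood $\tilde l(\beta)=\Pm[\Delta\{\beta^\T X(Y)-\log\tilde S^{(0)}(Y,\beta)\}]$ is concave. Its gradient and negative Hessian are
\[
\tU(\beta)=\Pm[\Delta\{X(Y)-\tilde X(Y,\beta)\}],\qquad
\tSig(\beta)=\Pm\{\Delta\,v(\tilde S(Y,\beta))\}.
\]
The uniform subsampling estimator $\tb$ solves $\tU(\tb)=0$. Substituting $\tb$, $\tilde X$ and the Breslow estimator of $\Lambda_0$ into $\psi_i$ gives the score residual
\begin{equation}\label{eq:res}
\begin{split}
\tilde\psi_i&=\Delta_i\{X_i(Y_i)-\tilde X(Y_i,\tb)\}-\frac1m\sum_{j=1}^m\tilde k_{ij},\\
\tilde k_{ij}&=\Delta_jW_i(Y_j,\tb)\{X_i(Y_j)-\tilde X(Y_j,\tb)\}/\tilde S^{(0)}(Y_j,\tb).
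\end{split}
\end{equation}

Fix a vector-valued moment function $h=h(Z)$ with mean $\mu_0$. Let $\tilde\mu=\Pm h$ and $\hat\mu=n^{-1}\sum_{i=1}^nh_i$. The estimator of \citet{sw} is
\[
\bM=\tb-\tSig(\tb)^{-1}\tOm_{12}\tOm_{22}^{-1}(\tilde\mu-\hat\mu),
\]
where $\tOm_{12}=(1-r/n)\Pm\{\tilde\psi(h-\tilde\mu)^\T\}$ and $\tOm_{22}=(1-r/n)\Pm(h-\tilde\mu)^{\otimes2}$. It may be given any value when the root or an inverse does not exist. Define the scalars
\[
w_i=(h_i-\tilde\mu)^\T\gamma,\qquad \gamma=\{\Pm(h-\tilde\mu)^{\otimes2}\}^{-1}(\tilde\mu-\hat\mu).
\]
Direct substitution gives the two exact identities on which the proof is built:
\begin{equation}\label{eq:cal}
\bM=\tb-\tSig(\tb)^{-1}\Pm(w\tilde\psi),\qquad \Pm\{(1-w)h\}=\hat\mu .
\end{equation}

\subsection{Asymptotic Properties}

Let $\Omega_{12}=\Omega_{21}^\T=(1-r/n)E\{\psi(h-\mu_0)^\T\}$ and $\Omega_{22}=(1-r/n)\var(h)$. Write $\sigma_{\min}$ for the smallest eigenvalue. Limits are taken as $r,n\to\infty$.

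\begin{condition}\label{c1}
(i) Each path of $X$ is bounded on $[0,Y]$, and for some $\eta>0$ the variable $F=\sup_{t\le Y}\exp\{\beta_0^\T X(t)+2\eta\|X(t)\|\}$ has finite mean; (ii) $\Lambda_0(\tau)<\infty$; (iii) $P(Y\ge\tau)>0$; (iv) $\Sigma_0$ is nonsingular.
\end{condition}

\begin{condition}\label{c2}
The matrix $\var(h)$ is finite and nonsingular.
\end{condition}

\begin{condition}\label{c3}
$r\,\sigma_{\min}(\Sigma_0-\Omega_{12}\Omega_{22}^{-1}\Omega_{21})\to\infty$.
\end{condition}

Condition \ref{c1}(i) is a form of the envelope condition in Theorem 4.1 of \citet{ag}. The bound on a path may be random, so Gaussian covariates are allowed. Conditions \ref{c2} and \ref{c3} are contained in Conditions 2 and 3 of \citet{sw}.

\begin{theorem}\label{th1}
If Conditions \ref{c1}--\ref{c3} hold, then
\[
V_h^{-1/2}(\bM-\beta_0)\stackrel{d}{\to}N(0,I),\qquad
V_h=r^{-1}\Sigma_0^{-1}(\Sigma_0-\Omega_{12}\Omega_{22}^{-1}\Omega_{21})\Sigma_0^{-1}.
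\]
\end{theorem}

To interpret $V_h$, let $B=\Omega_{12}\Omega_{22}^{-1}$ and $e=\psi-B(h-\mu_0)$ be the slope and residual in the population regression of $\psi$ on $h$. Neither depends on $r$ or $n$. Since $\Sigma_0=\var(e)+\var(Bh)$ and $\Omega_{12}\Omega_{22}^{-1}\Omega_{21}=(1-r/n)\var(Bh)$,
\begin{equation}\label{eq:V}
\Sigma_0V_h\Sigma_0=\frac{\var(e)}r+\frac{\var(Bh)}n
=\frac{\Sigma_0}n+\Big(\frac1r-\frac1n\Big)\var(e).
\end{equation}
Thus Condition \ref{c3} is automatic when $\var(e)$ is nonsingular, and otherwise it says that $r^2/n\to\infty$. Formula \eqref{eq:V} also yields the second theorem of \citet{sw}.

\begin{theorem}\label{th2}
Under Conditions \ref{c1} and \ref{c2}, $V_h\ge n^{-1}\Sigma_0^{-1}$ in Loewner order. Equality holds exactly when $\psi$ is almost surely a linear function of $h-\mu_0$.
\end{theorem}

\subsection{Connection with the Original Theorem}

Theorem \ref{th1} differs from Theorem 1 of \citet{sw} in three respects.

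\emph{Conventions.} Their displayed $V_h$ has an extra factor $\Sigma_0^{-1}$ on each side of $\Omega_{12}\Omega_{22}^{-1}\Omega_{21}$. This is a misprint, and their proofs use the matrix above. They also write $r$ for both the expected and the realized subsample size. If subsample sums are divided by $r$ instead of $m$, the scale factors cancel. Because $\Pm\tilde\psi=0$, the only effect is to add $(1-m/r)^2\tilde\mu^{\otimes2}=O_P(r^{-1})$ to the sample covariance of $h$. The estimator moves by $O_P(r^{-3/2})$. This is negligible, since Condition \ref{c3} says that $\|V_h^{-1/2}\|=o(r)$.

\emph{The Lyapunov condition.} Their Condition 4 bounds the standardized $(2+c)$th moment of $b^\T\zeta$ for all $b$. Here $\zeta=\delta e+(r/n)B(h-\mu_0)$ and $\delta$ is the selection indicator. We drop this condition, which enlarges the scope of the theorem. Indeed, $\var(b^\T\zeta)\le(r/n)b^\T\Sigma_0b$, while Jensen's inequality gives $E|b^\T\zeta|^{2+c}\ge(r/n)\{\var(b^\T e)\}^{1+c/2}$. The condition therefore fails whenever $r/n\to0$ and $\var(e)\neq0$.

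\emph{The covariates.} Their Condition 1(i) asks that $X$ have finite total variation. On the customary reading, $\|X(0)\|$ and the variation are bounded by a constant, and our Condition \ref{c1}(i) follows at once. Part (a) below shows that it also follows on any other reading under which their Lemma 1, the uniform law of large numbers, is true. Part (b) shows that on a purely pathwise reading the theorem is false.

\begin{proposition}\label{prop}
(a) Suppose that each path of $X$ is bounded and that, for each $\beta$ in an open neighborhood of $\beta_0$, $\sup_t|\tilde S^{(0)}(t,\beta)-EW(t,\beta)|\to0$ in probability as $m\to\infty$. Then Condition \ref{c1}(i) holds.

(b) There is a model in which each path of $X$ has finite variation and all the other conditions of \citet{sw} hold, but the conclusion of Theorem \ref{th1} fails.
\end{proposition}

\section{Concluding Remark}\label{sec:end}

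The limit law of the MCox estimator follows from second-moment calculations and the identities \eqref{eq:cal}. The Cox model enters only through Lemma \ref{lem:cox} and the identities $E\psi=0$ and $\var(\psi)=\Sigma_0$. The rest of the proof applies unchanged to any estimator with these properties. As in the original theorem, $h$ is a fixed function, and we make no claim about moment functions estimated from the data.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proofs of Theorems 1 and 2}

We condition on the selection indicators, which leaves the data i.i.d. It suffices to prove Theorem \ref{th1} along every nonrandom sequence $m\le n$ with $m/r\to1$. The convergence is then uniform over $|m/r-1|\le r^{-1/4}$, an event whose probability tends to one by Chebyshev's inequality. From now on $m$ is nonrandom, and $C$ denotes constants that may change from line to line. Two lemmas precede the proofs.

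\begin{lemma}\label{lem:row}
Let $k_{ij}=k(Z_i,Z_j)$ satisfy $E\|k_{12}\|^2<\infty$ and $E\|k_{11}\|<\infty$. Put $\bar k_i=\int k(Z_i,z)\,dP(z)$ and $R_i=m^{-1}\sum_{j\le m}k_{ij}-\bar k_i$. Then
\[
\|R\|_m=O_P(m^{-1/2}),\qquad m^{-2}\sum_{i,j\le m}\|k_{ij}\|^2=O_P(1).
\]
\end{lemma}

\begin{proof}
Given $Z_i$, the terms $k_{ij}-\bar k_i$ with $j\ne i$ are independent and centered. Hence $E\|m^{-1}\sum_{j\ne i}(k_{ij}-\bar k_i)\|^2\le m^{-1}E\|k_{12}\|^2$, and Markov's inequality handles the off-diagonal terms in both claims. For the diagonal terms, use $m^{-2}\sum_ia_i^2\le(\Pm a)^2=O_P(1)$ with $a_i=\|k_{ii}\|+\|\bar k_i\|$.
\end{proof}

\begin{lemma}\label{lem:cox}
Under Condition \ref{c1}, the root $\tb$ exists and is unique with probability tending to one, and
\begin{enumerate}
\item[(a)] $\tSig(\tb)=\Sigma_0+O_P(m^{-1/2})$;
\item[(b)] $\Sigma_0(\tb-\beta_0)=\Pm\psi+O_P(m^{-1})$;
\item[(c)] $\|\tilde\psi-\psi\|_m=O_P(m^{-1/2})$.
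\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Bounds.} Let $\mathcal B=\{\beta:\|\beta-\beta_0\|\le\eta/2\}$ and $H(t)=W(t,\beta_0)e^{\eta\|X(t)\|}\le F$. For $t\le\tau$ and $\beta\in\mathcal B$,
\begin{equation}\label{eq:env}
W(t,\beta)\{1+\|X(t)\|\}^3\le CH(t).
\end{equation}
Also $W(t,\beta)\ge f:=I(Y\ge\tau)\exp\{-(\|\beta_0\|+\eta)\sup_{u\le Y}\|X(u)\|\}$, and $Ef>0$. So $\tilde S$ and its derivative in $\beta$ are bounded by $C\Pm F$, and $\tilde S^{(0)}\ge\Pm f$. Apply the law of large numbers to $F$ and $f$. For a suitable constant $C_0$, with probability tending to one, $\tilde S(t,\cdot)$ is $C_0$-Lipschitz on $\mathcal B$ for every $t$, and all $\tilde S(t,\beta)$ and $s(t)$ lie in
\[
\mathcal K=\{S:\|S\|\le C_0,\ S^{(0)}\ge1/C_0\}.
\]
The pathwise statements below are made on this event. The functions $1/S^{(0)}$, $S^{(1)}/S^{(0)}$ and $v(S)$ are bounded and Lipschitz on the compact convex set $\mathcal K$.

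By \eqref{eq:comp},
\begin{equation}\label{eq:H}
E\int H^2\,d\Lambda_0=E\int\exp\{\beta_0^\T X(t)+2\eta\|X(t)\|\}\,dN(t)\le EF .
\end{equation}
Put $K_{ij}=\Delta_jH_i(Y_j)$. Then $K_{11}\le F_1$, and $EK_{12}^2=E\int H^2s^{(0)}\,d\Lambda_0\le(EF)^2$ by \eqref{eq:dens}. Lemma \ref{lem:row} therefore applies to every kernel bounded by $CK_{ij}$ or by $CK_{ji}$.

\emph{Information.} Let $\epsilon_i=\Delta_i\|\tilde S(Y_i,\beta_0)-s(Y_i)\|$. Lemma \ref{lem:row}, applied to the kernels $\Delta_iW_j(Y_i,\beta_0)X_j(Y_i)^{\otimes l}$ for $l=0,1,2$, gives $\|\epsilon\|_m=O_P(m^{-1/2})$. By the Lipschitz bounds, $\tSig(\beta)$ is within $C(\|\epsilon\|_m+\|\beta-\beta_0\|)$ of $\Pm\{\Delta v(s(Y))\}$. The latter is an average of bounded i.i.d.\ terms with mean $\Sigma_0$. Hence
\begin{equation}\label{eq:info}
\|\tSig(\beta)-\Sigma_0\|\le C\|\beta-\beta_0\|+O_P(m^{-1/2})\qquad(\beta\in\mathcal B),
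\end{equation}
where the last term does not depend on $\beta$.

\emph{Score.} Since $\sum_i\{X_i(t)-\tilde X(t,\beta_0)\}W_i(t,\beta_0)=0$, we may replace $dN_i$ by $dM_i$ in $\tU(\beta_0)$. This gives
\[
\Pm\psi-\tU(\beta_0)=\frac1m\sum_{i=1}^m\int D\,dM_i,\qquad
D(t)=\{\tilde X(t,\beta_0)-\bar X(t)\}I\{\tilde S(t,\beta_0)\in\mathcal K\}.
\]
The process $D$ is bounded and predictable. By \eqref{eq:iso}, the martingale average has second moment
\[
\frac1mE\int\|D\|^2\tilde S^{(0)}(t,\beta_0)\,d\Lambda_0
\le\frac Cm\int E\|\tilde S(t,\beta_0)-s(t)\|^2\,d\Lambda_0
\le\frac C{m^2}E\int H^2\,d\Lambda_0 .
\]
In view of \eqref{eq:H},
\begin{equation}\label{eq:score}
\tU(\beta_0)=\Pm\psi+O_P(m^{-1})=O_P(m^{-1/2}).
\end{equation}

\emph{Estimator.} By \eqref{eq:info}, there are $c>0$ and a fixed ball around $\beta_0$ on which $\tSig\ge2cI$ with probability tending to one. On that ball,
\[
\tilde l(\beta)-\tilde l(\beta_0)\le\|\tU(\beta_0)\|\,\|\beta-\beta_0\|-c\|\beta-\beta_0\|^2 .
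\]
With probability tending to one the right side is negative on the boundary. The concave function $\tilde l$ then has a unique maximizer $\tb$, and $\|\tb-\beta_0\|\le\|\tU(\beta_0)\|/c=O_P(m^{-1/2})$. Now \eqref{eq:info} gives (a). It also gives
\[
\tU(\beta_0)=\Big\{\int_0^1\tSig(\beta_0+x(\tb-\beta_0))\,dx\Big\}(\tb-\beta_0)=\Sigma_0(\tb-\beta_0)+O_P(m^{-1}),
\]
which together with \eqref{eq:score} is (b).

\emph{Residuals.} Let $k_{ij}$ be $\tilde k_{ij}$ in \eqref{eq:res} with $\tb$ replaced by $\beta_0$ and $\tilde S$ by $s$. Define $\bar k_i$ and $R_i$ as in Lemma \ref{lem:row}. By \eqref{eq:dens}, $\bar k_i=\int(X_i-\bar X)W_i(t,\beta_0)\,d\Lambda_0$, so
\[
\psi_i=\Delta_i\{X_i(Y_i)-\bar X(Y_i)\}-\bar k_i .
\]
Put $d_i=\epsilon_i+\|\tb-\beta_0\|$, so that $\|d\|_m=O_P(m^{-1/2})$. By \eqref{eq:env} and the Lipschitz bounds, $\|k_{ij}\|\le CK_{ij}$ and $\|\tilde k_{ij}-k_{ij}\|\le CK_{ij}d_j$. Therefore
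\[
\|\tilde\psi_i-\psi_i\|\le Cd_i+\frac Cm\sum_{j=1}^mK_{ij}d_j+\|R_i\| .
\]
The Cauchy--Schwarz inequality and Lemma \ref{lem:row} now give
\[
\|\tilde\psi-\psi\|_m\le C\Big\{1+\Big(m^{-2}\sum_{i,j}K_{ij}^2\Big)^{1/2}\Big\}\|d\|_m+\|R\|_m=O_P(m^{-1/2}).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem 1}

An invertible affine transformation of $h$ changes neither $w$ nor $V_h$, so assume that $\mu_0=0$ and $\var(h)=I$. Write $e=Lu$, where $L$ is a constant matrix and the entries of $u$ form an orthonormal basis in $L^2(P)$ for the span of the entries of $e$. If $e=0$, the terms involving $u$ are absent. Thus $\psi=Lu+Bh$, and the vector $(u,h)$ has mean zero and identity covariance.

We have $\tilde\mu-\hat\mu=O_P(m^{-1/2})$. By the law of large numbers, $\Pm(h-\tilde\mu)^{\otimes2}\to I$ and $\Pm\{u(h-\tilde\mu)^\T\}\to0$ in probability. Hence $\gamma=O_P(m^{-1/2})$, and
\[
\|w\|_m=O_P(m^{-1/2}),\qquad \Pm(wu)=o_P(m^{-1/2}).
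\]
By Cauchy--Schwarz and Lemma \ref{lem:cox}(c), $\Pm(w\psi)=O_P(m^{-1/2})$ and $\Pm\{w(\tilde\psi-\psi)\}=O_P(m^{-1})$. Parts (a) and (b) of that lemma and the two identities \eqref{eq:cal} then give
\begin{align*}
\Sigma_0(\bM-\beta_0)&=\Pm\{(1-w)\psi\}+O_P(r^{-1})\\
&=L\{\Pm u+o_P(r^{-1/2})\}+B\hat\mu+O_P(r^{-1}).
\end{align*}
Define
\[
Q_n=V_h^{-1/2}\Sigma_0^{-1}\big(r^{-1/2}L,\ n^{-1/2}B\big),\qquad
\xi_n=\begin{pmatrix}r^{1/2}\Pm u\\ n^{1/2}\hat\mu\end{pmatrix}.
\]
By \eqref{eq:V}, $Q_nQ_n^\T=I$, so $Q_n$ is bounded. By Condition \ref{c3}, $\|V_h^{-1/2}\|=o(r)$. Consequently
\[
V_h^{-1/2}(\bM-\beta_0)=Q_n\xi_n+o_P(1).
\]

Every subsequence has a further subsequence along which $Q_n\to Q$ and $m/n\to\rho\in[0,1]$. Let $G_1,G_2,G_3$ be independent standard normal vectors. By the i.i.d.\ central limit theorem, $m^{1/2}(\Pm u,\Pm h)$ converges in distribution to $(G_1,G_2)$. The sum $n^{-1/2}\sum_{i>m}h_i$ is independent of the subsample and converges in distribution to $(1-\rho)^{1/2}G_3$. When $\rho=1$, this holds because its variance tends to zero. So $\xi_n$ converges to $(G_1,\ \rho^{1/2}G_2+(1-\rho)^{1/2}G_3)$, which is standard normal. Hence $Q_n\xi_n$ converges to $N(0,QQ^\T)=N(0,I)$. The limit is the same for every subsequence, which proves the theorem. \qed

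\subsection*{Proof of Theorem 2}

Since $r<n$, the last term of \eqref{eq:V} is positive semidefinite. It vanishes exactly when the regression residual $e$ is zero almost surely. \qed

\section{The Covariate Condition}

\subsection*{Proof of Proposition 1(a)}

Let $F_\beta=\sup_tW(t,\beta)$. The function $EW(\cdot,\beta)$ is bounded, because it is within a finite distance of a bounded function. Hence $\max_{i\le m}F_{\beta,i}\le m\sup_t\tilde S^{(0)}(t,\beta)\le Cm$ with probability tending to one. By independence, $mP(F_\beta>Cm)\to0$, so $EF_\beta^\theta<\infty$ for $0<\theta<1$. Since $F_\beta=(F_{\beta/\theta})^\theta$ and $\theta$ may be close to one, $EF_\beta<\infty$ throughout the neighborhood. Finally, $F\le\sum_{\sigma\in\{-1,1\}^p}F_{\beta_0+2\eta\sigma}$, which is integrable for small $\eta$. \qed

\subsection*{Proof of Proposition 1(b)}

Take $p=1$, $\beta_0=0$, $\lambda_0=1$, censoring only at $\tau=3$, and $r=\rho n$ with $\rho\in(0,1)$ fixed. Let $J$ be Bernoulli$(1/2)$, let $T_0$ be uniform on $(1,2)$, and let $P(A>a)=a^{-1/2}$ for $a\ge1$. These variables and the failure time are independent. Put
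\[
X(t)=J\,I(t\le1)+A\,I(T_0<t\le T_0+A^{-3}),\qquad h=\int_0^1(J-1/2)\,dM .
\]
Each path has finite variation, $0\le\bar X\le1$, and $\int X^l\,dt\le2$ for $l=1,2,3$. Thus $E|\psi|^3<\infty$ by \eqref{eq:comp}. Also $h$ is bounded, $B=1$ and $\var(e)>0$. As $\rho$ is fixed, the remaining conditions of \citet{sw} hold. Inequalities between random quantities below hold with probability tending to one.

By \eqref{eq:iso}, $\tU(0)=O_P(m^{-1/2})$. The failures in $[0,1]$ alone give $\tSig(\beta)\ge c>0$ for $|\beta|\le1$. So $\tb$ exists and tends to zero in probability.

Let $a=m^{0.55}$ and $b=m^{-0.52}$. Count the pairs $i\ne j$ with $Y_i=3$, $\Delta_j=1$ and $X_i(Y_j)\ge a$. The count has mean of exact order $m^2a^{-7/2}\to\infty$. Given either member, a pair qualifies with probability at most $a^{-3}=o(1/m)$, so the variance is at most a constant times the mean. By Chebyshev's inequality such a pair exists. At its failure time, convexity of $\log\tilde S^{(0)}$ in $\beta$ gives
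\[
\tilde X(Y_j,b)\ge b^{-1}\log\{\tilde S^{(0)}(Y_j,b)/\tilde S^{(0)}(Y_j,0)\}\ge a-b^{-1}\log m .
\]
By \eqref{eq:comp} and Jensen's inequality, $E\sum_i\Delta_i\tilde X(Y_i,0)^2\le2m$, so $\tilde X(Y_j,0)=O_P(m^{1/2})$. Every $\tilde X(t,\cdot)$ is nondecreasing. Hence $m\tU(b)\le-a+b^{-1}\log m+O_P(m^{1/2})<0$, and $\tb<b=o(r^{-1/2})$.

Since $X\ge0$, formula \eqref{eq:res} and the equation $\tU(\tb)=0$ give $\Pm|\tilde\psi|\le4\Pm\{\Delta X(Y)\}\le C$. By \eqref{eq:cal}, $\bM\le b+C|\tilde\mu-\hat\mu|$. Moreover $\var(\tilde\mu-\hat\mu)=(1/m-1/n)\var(h)$, and $rV_h\ge\var(e)/\Sigma_0^2$ by \eqref{eq:V}. Chebyshev's inequality yields
\[
\limsup P(V_h^{-1/2}\bM>1)\le C(1-\rho),
\]
where $C$ does not depend on $\rho$. For $\rho$ close to one, this rules out a standard normal limit. \qed

\end{document}
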